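\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\one}{\mathbf 1}
\newcommand{\sa}{\mathsf a}
\newcommand{\sg}{\mathsf g}
\newcommand{\bH}{\bar H}
\newcommand{\bw}{\bar w}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{A square-root threshold for solving the lasso exactly by differential inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the restricted isometry constant governs the number of iterations of the Langlois--Darbon lasso algorithm, run in exact arithmetic from its standard starting point. Suppose that the solution has at most $k$ nonzero entries, $k$ is large, and the isometry constant of order $3k$ is at most $\delta\le(\log k)^{-2}$. For every value of the hyperparameter, the worst-case number of iterations lies between $\max\{k,2^{cR}\}$ and $(k+1)2^{CR}$, where $R=\delta^2k\log^2(2+\delta^2k)$. Thus $k$ iterations suffice when $\delta\le c/\sqrt k$, and no polynomial bound holds slightly above this scale. Noise does not change the exponent $1/2$ of the threshold. For $k^{-1/2+\varepsilon}\le\delta\le1/2$, we construct a ball of $k\times k$ instances with isometry constant at most $\delta$, on all of which the iteration count is superpolynomial in $k$ and the inverse radius. The construction makes the trajectory measure the perturbation and cancel it.
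\end{abstract}

\noindent\textit{Keywords:} Lasso, basis pursuit, differential inclusions, inverse scale space, restricted isometry, smoothed analysis.

\medskip
\noindent\textbf{Mathematics Subject Classification: 90C25, 90C60, 34A60, 62J07}

\section{Introduction}

Given $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $t>0$, the lasso problem is
\begin{equation}\tag{LASSO}
\min_{x\in\mathbb R^n}\Big\{\|x\|_1+\frac1{2t}\|Ax-b\|_2^2\Big\}.
\end{equation}
At $t=0$ it is read as basis pursuit, the minimization of $\|x\|_1$ subject to $Ax=b$. Langlois and Darbon \cite{LD} solve both problems by integrating the gradient inclusion of the dual problem. Its trajectory is a polygonal line, and their Algorithm~1, which we call the \emph{flow algorithm}, spends one iteration on each segment. The algorithm terminates, and it is very fast on compressive sensing benchmarks.

What guarantees that the segments are few? There are two customary explanations for the speed of such a method. One is that the matrix is a restricted isometry. Recall that $\delta_s(A)$ is the least $\delta$ such that $\|A_S^\top A_S-I\|\le\delta$ for all sets $S$ of at most $s$ columns. The other is that hard instances disappear when the data are slightly perturbed. This paper tests both explanations, separately and together.

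\paragraph{Contributions of this paper:} All results concern exact arithmetic and the starting point $-b/\|A^\top b\|_\infty$ suggested in \cite{LD}. Let $k$ be large and put
\[
D=\delta^2k,\qquad R=D\log^2(2+D).
\]
\textbf{(i)} If $\delta_{3k}(A)\le\delta\le(\log k)^{-2}$ and some solution has at most $k$ nonzero entries, the algorithm stops within $(k+1)2^{CR}$ iterations, and within $k$ iterations if $\delta\le c/\sqrt k$ (Theorem~\ref{thm:upper}). Nothing is assumed about $t$, the noise in $b$, or the sizes of the nonzero entries. \textbf{(ii)} In the same range of $\delta$ and for every $t$, some instances need $2^{cR}$ iterations (Theorem~\ref{thm:lower}). The worst case is therefore polynomial in $k$ exactly when
\[
\delta=O\Big(\frac{\sqrt{\log k}}{\sqrt k\,\log\log k}\Big).
\]
\textbf{(iii)} For $k^{-1/2+\varepsilon}\le\delta\le1/2$ and $t\in[0,1]$, there is a ball of $k\times k$ instances with isometry constant at most $\delta$, of radius $\rho=k^{-\Theta(\log(1/\delta))}$, on which the algorithm always needs $(1/\rho)^{c\varepsilon^2\log k/\log\log k}$ iterations (Theorem~\ref{thm:ball}). So above the threshold the smoothed complexity is not polynomial either.

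\paragraph{Related work:} At $t=0$ the trajectory is that of the adaptive inverse scale space method \cite{BMBO} and of the algorithm in \cite{TCDS}. It also describes the saddles visited by diagonal linear networks \cite{PF}, and it is extended to quadratic programs in \cite{LOD}. The closest upper bound is due to Pesme and Flammarion \cite{PF}. They obtain $k$ steps at $t=0$ from restricted isometry together with a gap between the magnitudes of the nonzero entries. Donoho and Tsaig \cite{DT} prove a $k$-step property for the homotopy under incoherence. Orthogonal matching pursuit takes $k$ steps when $\delta\le c/\sqrt k$ \cite{DW}, and still only $O(k)$ steps when $\delta$ is a small constant \cite{Zh}. By (ii), the second statement has no analogue for the flow algorithm.

Without isometry assumptions, exponential examples are known for the homotopy \cite{MY} and, by \cite{MPZ}, for the closely related gravitational method of linear programming \cite{CM}. Klee--Minty cubes \cite{KM} survive perturbations that preserve zeros \cite[Section 1.2]{BBHK}. In (iii) every entry is perturbed additively, as in \cite{ST}. In that model the homotopy path has polynomial complexity \cite{LS}, so (iii) separates the two exact methods.

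We borrow several ideas. The factor $\log^2$ comes from the Rademacher--Menshov inequality and from the Hilbert matrix that shows it to be sharp \cite{KS}. The doubling in Section~\ref{sec:lower} follows the pattern of \cite{KM}. Section~\ref{sec:ball} uses the folding maps of \cite{Te} and the dithering familiar from quantization. Its trade of coordinates for precision resembles the differencing method \cite{KK}.

\paragraph{Organization of this paper:} Section~\ref{sec:setup} records the equations of the trajectory. Sections~\ref{sec:upper}, \ref{sec:lower} and \ref{sec:ball} prove (i), (ii) and (iii), and Section~\ref{sec:end} lists what remains open. Appendix~\ref{app:A} contains two standard estimates, and Appendix~\ref{app:B} contains the induction behind (iii).

\section{Setup}\label{sec:setup}

Unmarked norms are Euclidean or spectral, $\one$ is the all-ones vector, and $c,C$ are positive absolute constants. The integer $k$ is always sufficiently large, and $o(1)$ refers to $k\to\infty$. We assume $t<\|A^\top b\|_\infty$, since otherwise the solution is zero.

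\subsection{The trajectory and its pieces}

Let $q=-p$, where $p$ is the dual variable of \cite{LD}, and let $v=A^\top q$. The gradient inclusion reads $dq/d\tau=b-tq-Ax$, with $x$ in the normal cone of $[-1,1]^n$ at $v$. Started at $q=0$, it first moves along $b$ to the standard starting point, with $x=0$. We call this segment piece $0$. By \cite[Sections 3 and 4]{LD}, iteration $i$ traces piece $i$, which is a segment traversed monotonically or a final point of rest. On each piece $x$ is constant, equal to the signed nonnegative least-squares solution computed in that iteration. We take $x$ right-continuous.

We use the time $s=(e^{t\tau}-1)/t$, with $s=\tau$ if $t=0$, and dots denote derivatives in $s$. Then
\begin{equation}\label{eq:flow}
\frac{d}{ds}\big[(1+ts)v\big]=g:=A^\top(b-Ax),\qquad \|v\|_\infty\le1,\qquad v(0)=0.
\end{equation}
If $x_j\ne0$ on a piece, then $v_j=\sgn x_j$ there, and hence $g_j=t\sgn x_j$.

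\begin{lem}\label{lem:signs}
The value $P(x)=\frac12\|Ax-b\|^2+t\|x\|_1$ decreases strictly from each piece to the next, and no two pieces have the same vector $\sgn x$.
\end{lem}
\begin{proof}
At the start of a piece, $x$ minimizes $\frac12\|Ax-b+tq\|^2$ over the normal cone at $v$. On this cone $\ip vx=\|x\|_1$, so $x$ minimizes $P$ over it. The previous $x$ lies in the same cone. It is not a minimizer, since otherwise the previous direction would remain feasible beyond the breakpoint. Finally, $x$ minimizes $P$ among the vectors with its signs, so its signs determine $P(x)$.
\end{proof}

\subsection{Square matrices}

If $A$ is invertible, put
\begin{equation}\label{eq:dict}
H=(A^\top A)^{-1},\qquad w=A^{-1}b-tH\one,\qquad z=(1+ts)(\one-v).
\end{equation}
Then $z(0)=\one$. As long as every $z_j<2$, equation \eqref{eq:flow} is equivalent to
\begin{equation}\label{eq:sys}
H\dot z+w=x,\qquad z\ge0,\qquad x\ge0,\qquad x_jz_j=0.
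\end{equation}
We call this the \emph{system} $(H,w)$. Think of index $j$ as a particle at height $z_j$, pulled down by the force $w_j$ and coupled to the others through $H$. It is \emph{airborne} if $z_j>0$, and it \emph{lands} when $z_j$ returns to the floor $0$. Each landing ends a piece. When $t=0$, the constraint $v_j\ge-1$ is a ceiling at height $2$, where $x_j\le0$.

The scaling $z\mapsto az(\cdot/a)$, $a>0$, preserves \eqref{eq:sys}, and multiplying $w$ by a positive number only rescales time. Lemma~\ref{lem:basic} collects the other facts that we need, for forces that may depend on time.

\section{An upper bound under restricted isometry}\label{sec:upper}

If the columns of $A$ are orthonormal, the indices of the solution enter the support once and no other index enters. We show that in general all but $O(R)$ indices behave in this way.

\begin{thm}\label{thm:upper}
Let $t\ge0$ and $\delta_{3k}(A)\le\delta\le(\log k)^{-2}$. Suppose that the problem has a solution $x^*$ with at most $k$ nonzero entries. Then the flow algorithm takes at most $(k+1)3^r-1$ iterations, for an integer $0\le r\le CR$. In particular, it takes at most $k$ iterations if $\delta\le c/\sqrt k$.
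\end{thm}

\subsection{Quadratic variation of the trajectory}

Choose a dual solution $q^*$, so that $tq^*=b-Ax^*$ and $v^*=A^\top q^*\in\partial\|x^*\|_1$. Define
\[
E=A^\top A-I,\qquad Y(s)=\int_0^s(x^*-x),\qquad \chi=EY,\qquad \zeta=(1+ts)(v^*-v).
\]
Equation \eqref{eq:flow} and the monotonicity of the normal cone of $[-1,1]$ give
\begin{equation}\label{eq:zeta}
\zeta=v^*-Y-\chi,\qquad \dot Y_j\,\zeta_j\ge0\quad\text{for every }j.
\end{equation}
The optimality gap is
\begin{equation}\label{eq:gap}
\Gamma:=P(x)-P(x^*)=\tfrac12\|A(x-x^*)\|^2+t\big(\|x\|_1-\ip{v^*}x\big).
\end{equation}
Both terms are nonnegative, and $\Gamma$ is nonincreasing by Lemma~\ref{lem:signs}.

For a path $y$ on an interval $\mathcal I$, let $Q(y;\mathcal I)$ be the supremum of $\sum_i\|y(s_{i+1})-y(s_i)\|^2$ over increasing sequences in $\mathcal I$. It is superadditive over adjacent intervals, and it is finite for $Y$ and $x$ on bounded intervals.

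\begin{lem}\label{lem:qv}
Under the assumptions of Theorem~\ref{thm:upper}, let $s_*<\infty$ and suppose that the set $W=\supp x^*\cup\bigcup_{s<s_*}\supp x(s)$ has at most $2k$ elements. Then
\[
Q(Y;[0,s_*])\le32k,\qquad Q(x;[s,s_*))\le8\Gamma(s),\qquad \int_0^{s_*}s\,\Gamma(s)\,ds\le2k.
\]
\end{lem}
\begin{proof}
Let $\Phi=\ip{\zeta_W}{(A_W^\top A_W)^{-1}\zeta_W}$, so that $\Phi\ge0$ and $\Phi(0)\le4k$.

\emph{First bound.} For $s_1<s_2$ put $\Delta=Y(s_2)-Y(s_1)$, and let $o_j$ be the oscillation of $\chi_j$ on $[s_1,s_2]$. By \eqref{eq:zeta},
\[
\Phi(s_1)-\Phi(s_2)=\|A\Delta\|^2+2\ip\Delta{\zeta(s_2)}.
\]
Suppose that $\zeta_j(s_2)>o_j$. Then $\zeta_j$ has no zero in $[s_1,s_2]$. Indeed, after a last zero $Y_j$ would be nondecreasing, which would give $\zeta_j(s_2)\le o_j$. Hence $\Delta_j\ge0$. The case $\zeta_j(s_2)<-o_j$ is symmetric, so $\Delta_j\zeta_j(s_2)\ge-|\Delta_j|o_j$ in all cases. Since $\|A\Delta\|^2\ge\|\Delta\|^2/2$, it follows that
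\[
\tfrac14\|\Delta\|^2\le\Phi(s_1)-\Phi(s_2)+4\sum_{j\in W}o_j^2 .
\]
By Lemma~\ref{lem:RM}, the last term is at most $C\delta^2\log^2(4k)\,Q(Y;[s_1,s_2])\le\frac18Q(Y;[s_1,s_2])$. Summing over a partition and taking the supremum gives $Q/4\le4k+Q/8$.

\emph{Second bound.} It suffices to consider times $s_1<s_2$ interior to pieces. Write $x^i=x(s_i)$ and $g^i=g(s_i)$. Since $\ip{g^2}{x^2}=t\|x^2\|_1$,
\[
P(x^1)-P(x^2)=\tfrac12\|A(x^1-x^2)\|^2+\sum_{j\in W}\big(t|x^1_j|-g^2_jx^1_j\big).
\]
Consider a negative summand, say with $x^1_j>0$ and $g^2_j>t$. Then $x_j^2=0$, and $v_j(s_2)<1=v_j(s_1)$ by \eqref{eq:flow}. So on some intermediate piece $g_j<t$, and there $x_j\le0$. The function $g_j+x_j=(A^\top b-Ex)_j$ therefore takes the value $t+x^1_j$, a value below $t$, and the value $g^2_j$. Both $x^1_j$ and $g^2_j-t$ are at most its oscillation. Consequently
\[
\tfrac14\|x^1-x^2\|^2\le\Gamma(s_1)-\Gamma(s_2)+\sum_{j\in W}\big(\osc_{[s_1,s_2]}(Ex)_j\big)^2,
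\]
and we conclude as before.

\emph{Third bound.} Let $\psi=\ip{x^*}\zeta\ge0$. Since $\ip x\zeta\le0$, we have $\dot\Phi=2\ip{x-x^*}\zeta\le-2\psi$, so $\int_0^{s_*}\psi\le2k$. Moreover $\dot\zeta=tv^*-g=A^\top A(x-x^*)$, and therefore
\[
\dot\psi=\ip{x^*-x}{\dot\zeta}+\ip x{\dot\zeta}=-\|A(x-x^*)\|^2-t\big(\|x\|_1-\ip{v^*}x\big)\le-\Gamma .
\]
Multiply by $s$ and integrate by parts.
\end{proof}

\subsection{Counting the pieces}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $s_*$ be as in Lemma~\ref{lem:qv}. Call $j$ \emph{exceptional} if $|\chi_j(s)|>1/4$ or $s|\dot\chi_j(s)|>1/4$ for some $s<s_*$. Let $F$ be a set of $r$ exceptional indices, $1\le r\le k$. Then $\|E_{FW}\|\le\delta$, and Lemmas~\ref{lem:RM} and \ref{lem:qv} give
\[
\sum_{j\in F}\sup_{s<s_*}\chi_j^2\le CD\log^2(2r).
\]
For $\dot\chi=E(x^*-x)$, apply the same lemmas on each interval $[2^i,2^{i+1})\cap[0,s_*)$, and use $\|x-x^*\|^2\le4\Gamma$ at its left endpoint. As $\Gamma$ is nonincreasing,
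\[
\sum_{j\in F}\sup_{s<s_*}s^2\dot\chi_j^2\le C\delta^2\log^2(2r)\sum_{i\in\mathbb Z:\,2^i<s_*}4^i\,\Gamma(2^i)\le CD\log^2(2r).
\]
Hence $r\le CD\log^2(2r)$. Since $D\le k(\log k)^{-4}$, this excludes $r=k$. So there are fewer than $k$ exceptional indices, and their number is at most $CR$.

Let $j\notin\supp x^*$ be nonexceptional. Until $|v_j|$ first reaches $1$ we have $Y_j=0$, so $(1+ts)|v_j|=|tsv^*_j+\chi_j|\le ts+1/4$. Thus $|v_j|<1$ on $[0,s_*]$. If $s_*$ ends a piece, it follows that $W$ still has at most $2k$ elements after the next piece. By induction from piece $0$, the above holds for every $s_*$. Let $r\le CR$ be the number of indices that are ever exceptional.

Now let $j$ be never exceptional, with $x^*_j>0$; the other sign is symmetric. Until $|v_j|$ reaches $1$ we have $\zeta_j=1-sx^*_j-\chi_j\le5/4$. So the first contact occurs at $v_j=1$, at a time $s_j$ with $s_jx^*_j\ge3/4$. For $s\ge s_j$,
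\[
\dot\zeta_j=x_j-(x^*_j+\dot\chi_j)\quad\text{and}\quad x^*_j+\dot\chi_j>0 .
\]
Since $\zeta_j\ge0$, and $x_j\le0$ whenever $\zeta_j>0$, we get $\zeta_j=0$ and $x_j>0$ for all $s\ge s_j$.

The signs of the nonexceptional coordinates therefore form at most $k+1$ patterns. By Lemma~\ref{lem:signs} there are at most $(k+1)3^r$ pieces, one of which is piece $0$.
\end{proof}

\section{A matching lower bound}\label{sec:lower}

\begin{thm}\label{thm:lower}
For every $t\ge0$ and $0\le\delta\le(\log k)^{-2}$, there are a square matrix $A$ of order at most $k$ with $\|A^\top A-I\|\le\delta$ and a vector $b$ on which the flow algorithm takes at least $\max\{k,2^{cR}\}$ iterations.
\end{thm}

\begin{rem}
To obtain an underdetermined example, append any matrix with $\delta_{3k}\le\delta$ as a second diagonal block and pad $b$ with zeros. The trajectory does not change.
\end{rem}

\subsection{Doubling with weak couplings}

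Near the floor, arbitrarily weak couplings can produce exponentially many pieces.

\begin{lem}\label{lem:double}
For every integer $i\ge0$ there are a system $(H^\circ,w^\circ)$ with $2i+1$ indices, a starting point $z^\circ\ge0$ and a number $a>0$ such that, in bounded time, the first coordinate passes $2^i$ times from above $2a$ to below $a$. The matrix $H^\circ$ can be taken arbitrarily close to $I$.
\end{lem}
\begin{proof}
For $i=0$ take one falling particle. Given a solution $z$ on $[0,T]$ for some $i$, let $\bar z$ follow $z$, return to $z^\circ$ along a segment in unit time, and follow $z$ again. The return is produced by the force $f=H^\circ(z(T)-z^\circ)$.

Add two indices of heights $T$ and $T+1$, with unit forces and an identity block. Couple them to the old indices by the columns $\alpha(f-w^\circ)$ and $\alpha(w^\circ-f)$. Give the old indices the force $\alpha w^\circ$ and the starting point $\alpha z^\circ$. The path $(\alpha\bar z,(T-s)^+,(T+1-s)^+)$ solves the new system up to a force error $O(\alpha^2)$. By Lemma~\ref{lem:basic}(i), the true solution is within $O(\alpha^2)$ of it. For small $\alpha$ it makes $2^{i+1}$ passages, with $\alpha a$ in place of $a$.
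\end{proof}

\subsection{Bringing many indices to the floor}

The algorithm starts at $z=\one$, so the isometry constant must be spent on moving the indices of Lemma~\ref{lem:double} to the floor. A uniform push moves about $D$ of them. We gain the factor $\log^2D$ by first pushing each index upward, which the ceiling absorbs, and then downward.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The identity matrix and $k$ distinct entries $b_j>t$ give $k$ iterations. We may therefore assume that $D$ exceeds a large constant. Let $t=0$ for now.

\emph{The matrix.} Put $r=2\lfloor c_0R\rfloor+1$, with $c_0$ a small constant, and $L=\lfloor k/(6r)\rfloor$. Note that $L\to\infty$. Take a \emph{core} of $r$ indices from Lemma~\ref{lem:double}, with the entries of $H^\circ-I$ and, after scaling, all heights at most $k^{-2}$ in size.

Add groups $l=1,\dots,2r+2$ of further indices, which together have an identity block in $H$. Group $l$ has $L_l$ members, each coupled to the core by the column $\beta_l/L_l$:
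\begin{itemize}
\item For $l\le2r$, take $L_l=L$ and $\beta_l(j)=4/((j-l)\log r)$ for $1\le j\le r$, with the value $0$ if $j=l$.
\item For $l=2r+1$, take $L_l=\lfloor k/3\rfloor$ and $\beta_l=-(8C_0/L)\one$. The constant $C_0$ is fixed below.
\item For $l=2r+2$, take $L_l=1$ and $\beta_l=H^\circ z^\circ$.
\end{itemize}
By Hilbert's inequality, the matrix with off-diagonal entries $1/(j-l)$ has norm at most $\pi$. So the first $2r$ groups contribute at most $4\pi/(\sqrt L\log r)\le C\sqrt{c_0}\,\delta$ to $\|H-I\|$. The next group contributes $O(L^{-3/2})=O(\delta^3\log^3k)=o(\delta)$, and the rest is negligible. For small $c_0$ we have $\|H-I\|\le\delta/2$, so $A=H^{-1/2}$ satisfies $\|A^\top A-I\|\le\delta$.

\emph{An idealized motion.} In stage $l$, which lasts two time units, hold the earlier groups on the floor. Give force $1$ to group $l$ and force $0$ to the later groups and to the core. Write $z$ for the core heights. Until it lands, a member of group $l'$ has height $1+\ip{\beta_{l'}}{\one-z}/L_{l'}=1+o(1)$, minus the time elapsed in stage $l'$. So group $l$ falls for a time $1+o(1)$, after which everything rests. During the fall, eliminating the groups gives
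\[
\dot z=\beta_l+x-E_l\dot z,\qquad E_l=H^\circ-I-\sum_{l'\ge l}\beta_{l'}\beta_{l'}^\top/L_{l'} .
\]
The array $(|\beta_l(j)|)_{l\le2r}$ has bounded row and column sums. Hence all the $E_l$ are bounded entrywise by one matrix $\bar E$ with row sums $O(1/L)$. Group $2r+1$ contributes only $o(1/L)$ to these sums.

Almost everywhere $\dot z_j=0$ or $x_j=0$, so $|\dot z|\le|\beta_l|+\bar E|\dot z|$ entrywise. Integrating over all stages shows that each $z_j$ has total variation $O(1)$. Therefore $\int|(E_l\dot z)_j|\le C_0/L$ over the whole motion, for an absolute constant $C_0$.

In stages $j+1,\dots,2r$ the term $\beta_l(j)$ is negative, and its integral is at most $-3$. Off the floor $x_j\le0$, and heights never exceed $2$. So index $j$ touches the floor, and it ends stage $2r$ at height at most $C_0/L$. By Lemma~\ref{lem:basic}(iii), stage $2r+1$ puts the whole core on the floor. Stage $2r+2$ lifts it along a segment to $(1+o(1))z^\circ$. In a last stage, give the core the force $w^\circ$ until it has made its $2^{(r-1)/2}$ passages.

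\emph{The true motion.} Give group $l$ the constant force $\Lambda^{-l}$ and the core the force $\Lambda^{-2r-3}w^\circ$, and let $b=Aw$. Slow down stage $l$ by the factor $\Lambda^l$. For large $\Lambda$, the groups held on the floor have positive multipliers. The idealized motion then solves the true system up to a force error whose integral is $O(1/\Lambda)$. By Lemma~\ref{lem:basic}(i) the passages persist, and each needs its own piece.

Finally, let $t>0$. In the time $\tau$, the vector $\one-v$ obeys the equation for $t=0$ with the additional bounded force $-tHv$. Multiplying $b$ by a large number and rescaling time makes this force as small as we wish, so the passages persist again.
\end{proof}

\section{A lower bound that survives perturbations}\label{sec:ball}

The preceding example relies on exponentially small forces. We now give an example that tolerates much larger errors in every entry of $A$ and $b$.

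\begin{thm}\label{thm:ball}
Fix $0<\varepsilon<1/2$. Let $k\ge k_0(\varepsilon)$, $k^{-1/2+\varepsilon}\le\delta\le1/2$ and $t\in[0,1]$. There are $\bar A\in\mathbb R^{k\times k}$, a vector $\bar b$ with $\|\bar b\|\le3\sqrt k$, and a radius $k^{-C\log(1/\delta)}\le\rho\le1/k$ with the following property. Whenever $\|A-\bar A\|\le\rho$ and $\|b-\bar b\|\le\rho$, we have $\|A^\top A-I\|\le\delta$, and the flow algorithm takes at least
\[
(1/\rho)^{c\,\varepsilon^2\log k/\log\log k}
\]
iterations.
\end{thm}

\begin{cor}
Add independent $\mathcal N(0,\sigma^2)$ noise to all entries of $\bar A$ and $\bar b$, where $\sigma=\rho/(3\sqrt k)$. With probability at least $1-2e^{-k/2}$, the bound of Theorem~\ref{thm:ball} applies. As $k\to\infty$, it exceeds every polynomial in $k$ and $1/\sigma$.
\end{cor}
\begin{proof}
A standard Gaussian $k\times k$ matrix or $k$-vector has norm above $3\sqrt k$ with probability at most $e^{-k/2}$ \cite{DS}. Also $k\le1/\rho$ and $1/\sigma\le\rho^{-2}$.
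\end{proof}

\begin{rem}
For constant $\delta$, the noise level $\sigma$ is inverse polynomial in $k$. On the same random instances, with probability at least $0.99$, the entire homotopy path has a number of segments polynomial in $k$ and $1/\sigma$ \cite[Theorem 5]{LS}.
\end{rem}

\subsection{A system that corrects its own errors}

We build nested systems $\Sigma_0,\dots,\Sigma_K$, each of which runs its predecessor many times. The forces shrink at every nesting, so the perturbation would soon dominate them. To prevent this, the outer system measures the errors in the inner forces and computes their binary digits. It then lifts one particle for each digit equal to $1$. While these particles fall, they cancel the errors.

Let $C_1$ be a large absolute constant, and put
\begin{gather*}
N=\lceil C_1\log_2k\rceil,\qquad B=\lceil\log_2(200/\delta)\rceil,\qquad K=B\Big\lfloor\frac{\varepsilon\log k}{10\log N}\Big\rfloor,\qquad m_l=\lceil k^{\varepsilon/2}\rceil N^{4\lfloor l/B\rfloor},\\
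\xi=2^{-N/5},\qquad\mu=\xi^4,\qquad\nu=\xi^5,\qquad\theta=2^{-B},\qquad\gamma=k^{-2},\qquad h=k^4,\\
\omega=\nu^{2B+2},\qquad\lambda=\omega^6,\qquad\eta=\omega^{10},\qquad\eta_*=\eta\nu^B .
\end{gather*}
We write $O_*(X)$ for a quantity of norm at most $k^CX$, where $C$ is absolute and independent of $C_1$. We choose $C_1$ so large that all terms $O_*(\xi)$ below are $o(1/k)$.

The system $\Sigma_l=(\bH,\bw)$ has an index set $I_l$ and a distinguished index $\sa$, its \emph{starter}. The matrix $\bH$ is symmetric with unit diagonal, and all unspecified entries of $\bH$ and $\bw$ are zero. The system $\Sigma_0$ has the single index $0$, which is its starter and has force $h$.

Suppose that $\Sigma_{l-1}=(H^\circ,w^\circ)$ is given, with index set $J=I_{l-1}$ and starter $\sa^\circ$. Set $\bH_{JJ}=H^\circ$. The new system works in $M=2m_l$ cycles, numbered $\kappa=0,\dots,M-1$. It corrects only the indices in $V_0=I_{l-B}$, a set that is empty if $l<B$.

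\paragraph{Registers.} For $j\in V_0$ and $1\le r\le N$, define the following functions of the heights $z_{V_0}$:
\begin{equation}\label{eq:y}
\begin{gathered}
y_j=\frac12+\frac{\kappa\nu}M+\frac{[\bH_{V_0V_0}(4\eta_*\one-z_{V_0})]_j}{8\eta_*},\\
\phi_0=y_j-2^{-r-1},\qquad\phi_d=\big|\phi_{d-1}-2^{-d}1_{\{d\le r\}}\big|\quad(1\le d\le N).
\end{gathered}
\end{equation}
If $y_j\in[1/4,3/4]$, then $\phi_N$ is the distance from $\phi_0$ to the odd multiples of $2^{-r}$. Hence
\begin{equation}\label{eq:bit}
2^{-r-1}-\phi_N=\pm\dist(y_j,2^{-r}\mathbb Z),
\end{equation}
with the plus sign when the $r$th binary digit of $y_j$ is $1$ and the minus sign otherwise.

We add layers $V_1,\dots,V_{N+1}$ of new indices, called \emph{registers}. For each $(j,r)$, layer $d\le N$ has two registers, meant to hold the heights
\[
\eta_*\mu\theta^{d-1}\big(\pm(\phi_{d-1}-2^{-d}1_{\{d\le r\}})\big)^+ .
\]
The last layer has one register, the \emph{digit} $(j,r)$, meant to hold $\eta_*\mu\theta^N(2^{-r-1}-\phi_N)^+$. The intended heights satisfy a recursion
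\begin{equation}\label{eq:net}
z_{V_d}=(W_dz_{V_{d-1}}+a_d)^+,\qquad\|a_d\|_\infty\le\eta .
\end{equation}
The entries of $W_1$ are at most $\mu$ in size. For $d\ge2$, each row and column of $W_d$ has at most two nonzero entries, equal to $\pm\theta$. Only $a_1$ depends on $\kappa$. Set
\[
\bH_{V_dV_{d-1}}=W_d,\qquad\bH_{j,(j,r)}=8\lambda\nu^B2^{-r},\qquad V=J\cup V_1\cup\dots\cup V_{N+1}.
\]

\paragraph{Timers.} Starting at time $0$, each cycle is to apply the following forces $f$ to $V$. The pair Raise, Drop is repeated for $d=1,\dots,N+1$. After the last cycle, $f=0$.
\begin{center}
\begin{tabular}{l|l|l}
Phase&Length&Force on $V$\\\hline
Reset&$1$&$\lambda\one$\\
Measure&$1$&$-4\eta_*\bH_{V_0V_0}\one$ on $V_0$, and $\lambda$ elsewhere\\
Raise&$\omega^4$&$-\omega^{-4}\bH_{VV_d}(100\eta\one+a_d)$\\
Drop&$100\omega^4$&$\lambda\one$\\
Load&$\omega^2$&$-\lambda\bH_{V\sa^\circ}$\\
Trim&$\omega^5$&$\lambda\one$\\
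Run&$5\omega^7$&$\omega^4$ on the registers, $4\eta_*$ on $V_0$, and $0$ on $J\setminus V_0$
\end{tabular}
\end{center}
For each time $s_i$ at which a phase ends, add a \emph{timer} $i$ with $\bw_i=1$ and $\bH_{Vi}=f(s_i+)-f(s_i-)$. Then $f(s)=-\sum_{s_i>s}\bH_{Vi}$, which is the force exerted by timers falling at unit speed from the heights $s_i$. Note that $\bH_{Vi}=O_*(\omega^4)$ and $\bH_{Ji}=O_*(\lambda)$.

\paragraph{The gate.} Add a \emph{gate} $\sg$ with $\bw_\sg=\gamma/2$, $\bH_{J\sg}=\mu w^\circ$ and $\bH_{V_1\sg}=\mu\one$. While it rises, it supplies a multiple of $w^\circ$ to the inner system. For each Run phase add two \emph{switches} $i$ with $\bw_i=1$. The opening switch has $\bH_{\sg i}=-\gamma$, and its time $s_i$ is $\omega^9$ after the phase begins. The closing switch has $\bH_{\sg i}=\gamma$, and its time $s_i$ is $\omega^7$ after the phase begins.

\paragraph{The starter.} Finally, add the new starter $\sa$. With sums over all timers and switches, set
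\begin{equation}\label{eq:starter}
\bH_{j\sa}=\frac1h\Big(\bw_j+\sum_i\bH_{ji}s_i\Big)\quad(j\ne\sa),\qquad\bw_\sa=h-\sum_i\bH_{\sa i}s_i .
\end{equation}
With these values, the segment from $he_\sa$ to $\sum_is_ie_i$, traversed during $[-1,0]$, solves $\Sigma_l$ with $x=0$.

\subsection{Size and behavior of the system}

If $|I_{l-B}|\le m_l$, then level $l$ adds at most $3N^2m_l$ indices. By induction, $|I_l|\le1+6BN^2m_l\le N^4m_l$, which in turn gives $|I_{l-B}|\le N^4m_{l-B}=m_l$. Thus
\begin{equation}\label{eq:size}
|V_0|\le M/2,\qquad|I_K|\le k^\varepsilon,
\end{equation}
and the cycles end before time $k/2$. The absolute row sums of $\bH-I$ are at most $4\theta+2/k\le\delta/40$. Indeed, a new row has sum at most $4\theta+1/k$, and each later level adds $O_*(\mu)$.

Let $l(j)$ be the level at which $j$ is introduced. Its \emph{tolerance} in $\Sigma_l$ is $\eta_j=\eta\nu^{\min\{B,\,l-l(j)\}}$, which equals $\eta_*$ on $V_0$. We call $(H,w)$ \emph{admissible} for $\Sigma_l$ if $H$ is symmetric and
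\begin{equation}\label{eq:adm}
|w_j-\bw_j|\le\eta_j,\qquad|H_{jj'}-\bH_{jj'}|\le(K+1-l)\,\xi^6\eta_j\qquad(j,j'\in I_l).
\end{equation}

\begin{prop}\label{prop:ind}
Let $0\le l\le K$ and let $(H,w)$ be admissible for $\Sigma_l$. In any solution of \eqref{eq:sys} with $\|z(-1)-he_\sa\|_\infty\le\eta$, index $0$ lands at least $k^{\varepsilon l/2}$ times during $(-1,k)$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:B}.
\end{proof}

\subsection{Reaching the system from the standard starting point}

\begin{proof}[Proof of Theorem~\ref{thm:ball}]
Write $\Sigma_K=(H^\circ,w^\circ)$, and put $z^\circ=k^{-6}he_\sa$ and $\beta=H^\circ(z^\circ-\one)$. Add $L=k-|I_K|$ indices with an identity block. Couple each to $I_K$ by the column $\beta/L$, and give each the force $1+\ip\beta{\one-z^\circ}/L=1+o(1)$. Give $I_K$ the force $\eta^2w^\circ$, and call the result $(\bH,\bw)$. By \eqref{eq:size}, $\|\beta\|/\sqrt L=O(k^{\varepsilon/2-1/2})=o(\delta)$, so $\|\bH-I\|\le\delta/4$. Define
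\[
\bar A=\bH^{-1/2},\qquad\bar b=\bar A(\bw+t\bH\one),\qquad\rho=\eta^4=2^{-80(B+1)N}.
\]
For $(A,b)$ in the ball we have $\|A^\top A-I\|\le\delta$, and the pair $(H,w)$ in \eqref{eq:dict} is within $O_*(\rho)$ of $(\bH,\bw)$.

Consider the path that moves from $\one$ to $(z^\circ,0)$ in unit time and then rests. It solves $(H,w)$ up to a force error $O_*(\eta^2)$, so the true solution is within $O_*(\eta^2)$ of it on $[0,2]$. By Lemma~\ref{lem:basic}(ii), for $s\ge2$,
\[
\ip{\dot z}{H\dot z}\le\ip w{z(1)-z(2)}=O_*(\eta^2).
\]
So the $L$ new indices have positive multipliers and lie on the floor from time $2$ on.

The indices in $I_K$ then solve a system of their own. After we divide heights by $k^{-6}$ and forces by $\eta^2$, it satisfies the assumptions of Proposition~\ref{prop:ind}. During the period covered by the proposition its unscaled heights are $O(1/k)$, so the ceiling is never reached. Hence there are at least $k^{\varepsilon K/2}$ iterations. This gives the theorem, since $\log(1/\rho)\asymp B\log k$ and $K\ge c\,\varepsilon B\log k/\log\log k$.
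\end{proof}

\section{Conclusion and future work}\label{sec:end}

Restricted isometry explains the speed of the flow algorithm up to the scale $\delta\approx k^{-1/2}$, and no further. For $\delta\le(\log k)^{-2}$, the logarithm of the worst-case iteration count has order $\log k+R$. Perturbing the data does not move the exponent of the threshold.

Three questions remain. We have no upper bound matching Theorem~\ref{thm:ball}. We do not treat random matrices drawn independently of the signal, for which the algorithm may be fast well beyond the threshold. Finally, our lower bounds use extremely short pieces. They do not apply as they stand to implementations that declare constraints active within a tolerance, or to warm starts along a grid of hyperparameters.

\appendix
\section{Mathematical background}\label{app:A}

Let $H$ be symmetric with $\|H-I\|\le1/4$, and write $\|z\|_H^2=\ip z{Hz}$. Consider $H\dot z+f(s)=x$, where $f$ is bounded and measurable and $-x$ lies in the normal cone at $z$ of either $[0,\infty)^n$ or $[0,2]^n$. There is a Lipschitz solution from every starting point in the box \cite{Br}.

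\begin{lem}\label{lem:basic}
\begin{itemize}
\item[(i)] Solutions $z,z'$ with forces $f,f'$ satisfy
\[
\|z(s)-z'(s)\|_H\le\|z(0)-z'(0)\|_H+2\int_0^s\|f-f'\|.
\]
In particular, solutions are unique.
\item[(ii)] Almost everywhere $\|\dot z\|_H^2=-\ip f{\dot z}$ and $\|\dot z\|\le2\|f\|$. If $f$ is constant, then $\|\dot z\|_H$ is nonincreasing.
\item[(iii)] Suppose that the absolute row sums of $H-I$ are at most $1/8$, and that $|f_j-a|\le a/8$ for all $j$ and some $a>0$. Then each index falls at a speed between $a/2$ and $2a$ until it reaches the floor, and stays there.
\end{itemize}
\end{lem}
\begin{proof}
For (i), subtract the equations, multiply by $z-z'$, and use $\ip{x-x'}{z-z'}\le0$. Almost everywhere $x_j\dot z_j=0$, which gives the first claims of (ii). The last claim follows by applying (i) to a time shift of $z$. For (iii), the same complementarity gives $\|\dot z\|_\infty\le9a/8+\|\dot z\|_\infty/8$. Hence $x_j-\dot z_j\in[5a/7,9a/7]$.
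\end{proof}

\begin{lem}[Rademacher--Menshov]\label{lem:RM}
If the matrix $E$ has $r$ rows and $y$ is a path on an interval $\mathcal I$, then
\[
\sum_{j=1}^r\big(\osc_{\mathcal I}(Ey)_j\big)^2\le C\log^2(2r)\,\|E\|^2\,Q(y;\mathcal I).
\]
\end{lem}
\begin{proof}
Choose two times for each row. List them in order, with repetitions, as $s_0\le\dots\le s_{2^d}$, where $d=\lceil\log_2(2r)\rceil$. The increment of each row is a sum of at most $2(d+1)$ increments over dyadic blocks of this list. Apply the Cauchy--Schwarz inequality and sum over the rows. Each of the $d+1$ block sizes contributes at most $2(d+1)\|E\|^2Q(y;\mathcal I)$.
\end{proof}

\section{Technical proofs}\label{app:B}

\subsection{Proof of Proposition~\ref{prop:ind}}

The case $l=0$ is immediate. Let $l\ge1$. We show that in at least $m_l\ge k^{\varepsilon/2}$ cycles, the indices in $J$ perform a complete run of a system admissible for $\Sigma_{l-1}$.

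Put $u=w-\bw$. Since $\|\dot z\|\le3h$, we can write the system as
\[
\bH\dot z+\bw+\hat u=x,\qquad\hat u_j=u_j+O_*(\xi^6\eta_j),\qquad|\hat u_j|\le2\eta_j .
\]

\medskip\noindent\textbf{Part 1: the starter, the switches and the gate.} By \eqref{eq:starter} and Lemma~\ref{lem:basic}(i), $z(0)=\sum_is_ie_i+O_*(\eta)$. The row of the starter gives $x_\sa-\dot z_\sa\ge h/2$. So the starter reaches the floor by time $O_*(\eta)$ and stays there. From then on $\|\dot z\|\le3\sqrt k$, by Lemma~\ref{lem:basic}(ii) applied to the other indices.

Consequently each timer and switch falls until it lands, and then stays on the floor. The velocity of a falling timer is $-1+O_*(\omega^4\|\dot z_V\|+\eta)$. A falling switch has velocity $-1+O(k^{-3/2})$ and satisfies
\begin{equation}\label{eq:switch}
z_i+\bH_{i\sg}z_\sg=s_i-s+O_*(\eta).
\end{equation}
If $n_o$ opening and $n_c$ closing switches are airborne, the row of the gate reads
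\[
\dot z_\sg+\gamma\big(\tfrac12+n_o-n_c+o(1)\big)=x_\sg .
\]
So the gate is on the floor by time $O_*(\eta)$. Using \eqref{eq:switch} cycle by cycle, we obtain the following sequence of events. The opening switch lands within $O_*(\eta)$ of its time $s_i$. The gate then rises at speed $(1/2+o(1))\gamma$ for a time $(1+o(1))\omega^7$, until the closing switch lands. We call this period the \emph{window}. The gate returns to the floor in a further time $(1+o(1))\omega^7$, and stays there until the next window.

\medskip\noindent\textbf{Part 2: the timers.} Let $\hat f=-\sum\bH_{Vi}$, the sum being over the airborne timers. The rows in $V$ read
\begin{equation}\label{eq:V}
\bH_{VV}\dot z_V+\hat f+\bH_{V\sg}\dot z_\sg+\hat u_V+e=x_V,
\end{equation}
where $e=O_*(\omega^8\|\dot z_V\|+\omega^4\eta)$ and $e_J=O_*(\eta\|\dot z_V\|+\lambda\eta)$. By Lemma~\ref{lem:basic}(ii), $\dot z_V=O_*(\|\hat f\|+|\dot z_\sg|+\eta)$.

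Let $\Theta$ be the largest difference between the landing time of a timer and its time $s_i$, and let $\mathcal L=\int_0^k\|\dot z_V\|$. Then
\[
\Theta=O_*(\eta+\omega^4\mathcal L),\qquad\mathcal L=O_*(\lambda+\omega^4\Theta).
\]
Since $\omega^4\lambda=\eta$, this gives $\Theta=O_*(\eta)$. So the phases occur in the intended order, and their endpoints move by $O_*(\eta)$. From now on, the names of the phases refer to these actual intervals.

Each excursion of the gate lies inside a Run phase. In the other phases $\dot z_V=O_*(\lambda)$, and the force on $j\in V$ in \eqref{eq:V} is the tabulated force plus $u_j+O_*(\xi^6\eta_j)$.

\medskip\noindent\textbf{Part 3: measuring the errors.} Suppose that a cycle begins with $z_V=O_*(\omega^7)$, as the first one does. By Lemma~\ref{lem:basic}(iii), Reset puts all of $V$ on the floor.

During Measure, keep $V\setminus V_0$ on the floor and let $V_0$ move freely. The velocities in $V_0$ then lie in $[\eta_*,7\eta_*]$, and the other multipliers are $\lambda+O(\eta)>0$. By uniqueness, this is the solution. At the end of Measure, the numbers in \eqref{eq:y} are therefore
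\begin{equation}\label{eq:meas}
y_j=\frac12+\frac{\kappa\nu}M+\frac{u_j}{8\eta_*}+O_*(\xi^6)\in[\tfrac14,\tfrac34].
\end{equation}
For each $j$, at most one $\kappa$ puts the first three terms at distance less than $\nu/(2M)$ from $\nu\mathbb Z$. Call a cycle \emph{good} if this happens for no $j\in V_0$. By \eqref{eq:size}, at least $M/2=m_l$ cycles are good. In a good cycle, $\dist(y_j,\nu\mathbb Z)\ge\nu/(3M)$ for all $j\in V_0$.

\medskip\noindent\textbf{Part 4: computing the digits.} Start from the state at the end of Measure, and first use the exact tabulated forces and lengths. Raise lifts $V_d$ by $100\eta\one+a_d$ and moves nothing else.

During Drop, Lemma~\ref{lem:basic}(iii) applies. Layer $V_{d-1}$, whose heights are at most $10\eta$, lands within time $20\omega^4$. At that time all of $V_d$ is still airborne. While an index of $V_d$ is airborne, its entry of $z_{V_d}+W_dz_{V_{d-1}}$ decreases at rate $\lambda$. So at the end of Drop, $V_d$ holds the heights \eqref{eq:net}, and the rest of $V$ is on the floor. After the last Drop, Load lifts $\sa^\circ$ by $\omega^8$.

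These phases last $O_*(\omega^2)$ in total. The force errors are $O_*(\eta)$, and the shifts of the endpoints contribute $O_*(\lambda\eta)$. By Lemma~\ref{lem:basic}(i), the true state is within $O_*(\eta\omega^2)$ of the state just described. Trim then lowers each index by an amount between $\eta\omega/3$ and $3\eta\omega$, unless it reaches the floor first.

By \eqref{eq:bit}, in a good cycle a digit equal to $1$ has intended height at least
\[
\frac{\eta_*\mu\theta^N\nu}{3M}=\frac{\eta\omega}{3\xi M}\gg\eta\omega .
\]
So after Trim in a good cycle, the airborne indices in $V$ are exactly $\sa^\circ$, at height $(1+o(1))\omega^8$, and the set $\mathcal D$ of digits equal to $1$.

In every cycle, good or not, Run lasts $O(\omega^7)$ and speeds are $O_*(1)$. Hence the next cycle again begins with $z_V=O_*(\omega^7)$.

\medskip\noindent\textbf{Part 5: the registers keep their status.} Fix a good cycle, and consider the period from the start of Run to the end of the window. Here $\dot z_\sg\ge0$. In \eqref{eq:V}, the force on $J$ is $\mu w^\circ\dot z_\sg+O_*(\eta)$. The force on a register is $(1+o(1))\omega^4$, with an additional $\mu\dot z_\sg$ on $V_1$.

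Keep the registers outside $\mathcal D$ on the floor, and solve \eqref{eq:V} for $J\cup\mathcal D$ with these forces. The digits in $\mathcal D$ fall at speed $(1+o(1))\omega^4$. They lose a height $O(\omega^{11})=O(\eta\omega)$, so they remain airborne. It follows that $\dot z_J=O_*(\mu\dot z_\sg+\eta)$.

The registers kept on the floor have multipliers at least $\omega^4/2$. For $V_1$, this holds because the additional force $\mu\dot z_\sg$ exceeds the term $O_*(\mu^2\dot z_\sg)$ caused by the motion of $J$. By uniqueness, we have found the true solution.

The window opens at most $2\omega^9$ after Run begins, and until then $J$ moves by $O_*(\eta\omega^9)$. So at the opening,
\begin{equation}\label{eq:init}
z_J=\varsigma\big(he_{\sa^\circ}+O_*(\eta\omega)\big)\quad\text{for some}\quad\varsigma=(1+o(1))\,\omega^8/h .
\end{equation}

\medskip\noindent\textbf{Part 6: the inner forces.} During the window, the set $U$ of airborne indices outside $J$ is fixed. It consists of the gate, the remaining switches and timers, and $\mathcal D$. Since $x_U=0$, we can eliminate $\dot z_U$. Thus $z_J$ solves the system $(\tilde H,\tilde w)$ given by
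\[
\tilde H=H_{JJ}-H_{JU}H_{UU}^{-1}H_{UJ},\qquad\tilde w=w_J+H_{JU}\pi,\qquad\pi=-H_{UU}^{-1}w_U .
\]
The matrix $\bH_{UU}$ is block diagonal, with one block for the gate and the switches and one for the timers and the digits. The first block gives $\pi_\sg=(1/2+o(1))\gamma$. In the second, the values $-1$ for timers and $-\omega^4$ for digits leave a residual $O_*(\omega^8)$, so they equal $\pi$ up to $O_*(\omega^8)$.

Put $F=\mu\pi_\sg$, and let $\eta^\circ_j\ge\eta_j$ be the tolerance of $j$ in $\Sigma_{l-1}$. For $j\in J\setminus V_0$ we have $\eta_j=\nu\eta_j^\circ$, and
\[
\tilde w_j-Fw^\circ_j=u_j+O_*(\xi^6\eta_j)=O_*(\nu\eta^\circ_j).
\]
For $j\in V_0$, the set $\mathcal D$ records the first $N$ binary digits of $y_j$. So \eqref{eq:meas} gives
\[
\tilde w_j-Fw^\circ_j=u_j+4\eta_*-8\eta_*\sum_{r:\,(j,r)\in\mathcal D}2^{-r}+O_*(\xi^6\eta_*)=O_*(\nu\eta_*).
\]
Since $\nu/F=O_*(\xi)$, the vector $w'=\tilde w/F$ satisfies $|w'_j-w^\circ_j|\le\eta^\circ_j$ for all $j\in J$. This is the first condition in \eqref{eq:adm} for $\Sigma_{l-1}$.

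\medskip\noindent\textbf{Part 7: the inner matrix.} The row $H_{jU}$ is the sum of $\mu w_j^\circ e_\sg^\top$, a row $O_*(\lambda)$ supported on the timers and digits, and an error $O_*(\xi^6\eta_j)$. The matrix $H_{UU}^{-1}$ is block diagonal up to $O_*(\eta)$. Also, $w^\circ_j\ne0$ only if $l(j)=l-1$, and then $\eta_j^\circ=\eta$. Put $\beta=\mu^2(H_{UU}^{-1})_{\sg\sg}\in(0,2\mu^2]$. Multiplying out gives
\[
\tilde H_{jj'}=H_{jj'}-\beta w^\circ_jw^\circ_{j'}+O_*(\mu\xi^6\eta^\circ_j+\lambda^2).
\]
The rank-one term exceeds the tolerance, but we can remove it by a change of time. Let $H'=\tilde H+\beta w'w'^\top$. Since $w'_jw'_{j'}-w^\circ_jw^\circ_{j'}=O_*(\eta_j^\circ)$, we get $H'_{jj'}-H_{jj'}=O_*(\xi^8\eta_j^\circ)$, which is at most $\xi^6\eta^\circ_j$ in size. Hence $(H',w')$ is admissible for $\Sigma_{l-1}$.

The equation for $z_J$ is exactly
\[
H'\dot z_J+\varphi\,w'=x_J,\qquad\varphi=F-\beta\ip{w'}{\dot z_J}.
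\]
Lemma~\ref{lem:basic}(ii), applied to $(\tilde H,\tilde w)$, gives $\ip{w'}{\dot z_J}\le0$, so $\varphi\ge F$. As a function of the new time $\varsigma^{-1}\int\varphi\,ds$, the vector $z_J/\varsigma$ therefore solves $(H',w')$. By \eqref{eq:init}, it starts within $\eta$ of $he_{\sa^\circ}$. In the new time, the window lasts at least $F\omega^7/(2\varsigma)>k+1$.

By induction, index $0$ lands at least $k^{\varepsilon(l-1)/2}$ times in this window. Summing over the good cycles completes the proof.\qed

\end{document}
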